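\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HD}{\operatorname{HD}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Hellinger GANs beyond the root-$n$ rate: optimal robust estimation and a joint Poisson--Gaussian limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saraceno, Vidyashankar and Agostinelli introduced Hellinger-type losses for Generative Adversarial Networks (GANs) and gave a joint central limit theorem, at rate $\sqrt n$, for the generator and discriminator parameters. We improve this rate to $n$ for the parameters that move the boundary of the generated distribution, when the density is positive up to that boundary, as with a uniform latent variable. To this end we equip the discriminator with a gate, outside which it answers with certainty, and we penalize the excess volume of the gate. Without the penalty, at most a logarithm is lost. If $k$ observations are replaced arbitrarily, the boundary parameters have error of order $(1+k)/n$, and the remaining generator and smooth discriminator parameters have error of order $n^{-1/2}+k/n$. For the generator both orders are minimax optimal. The second group of parameters stays jointly asymptotically normal when $k=o(\sqrt n)$. Without outliers we obtain the joint limit of the two groups, which combines the solution of a game driven by a Poisson process with an independent Gaussian vector. The shape of the density may be misspecified.

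\smallskip
\noindent\textbf{Keywords}: Generative Adversarial Networks, Hellinger distance, Non-regular models, Outliers, Poisson process.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Generative Adversarial Networks (GANs), due to \citet{Goodfellow2014}, fit a simulator to data by letting it play against a classifier. The simulator, or generator, pushes a latent variable through a parametrized map. The classifier, or discriminator, tries to tell the output from the observations. No likelihood has to be evaluated, so GANs also serve as estimators in parametric models that are easier to simulate than to write down. This use calls for rates of convergence and limit distributions.

The first such results are those of \citet{Biau2020}, who proved asymptotic normality of the generator parameter for the cross-entropy loss. \citet{Kaji2023} showed that a rich discriminator yields efficiency, and normality under misspecification; \citet{Shen2022} treat general $f$-divergences. Games with several solutions are studied by \citet{Meitz2024} and \citet{MeitzShapiro2025}, and the latter obtain non-Gaussian limits. \citet{SVA2025} proposed two bounded losses of Hellinger type. Their main result, Theorem~3.3, is a joint central limit theorem for the generator and the discriminator. All these limit theorems have the normalization $\sqrt n$.

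This is not always the right benchmark. The theorem of \citet{SVA2025} assumes a bounded generator, and the support of a bounded generator typically moves with its parameter. When the density jumps at a moving boundary, likelihood methods locate the boundary at rate $n$ and have limits driven by a Poisson process \citep{IH1981,HiranoPorter2003}. The closest result to ours in this literature is that of \citet{CH2004}, where boundary parameters converge at rate $n$, shape parameters converge at rate $\sqrt n$, and the two limits are independent. Extremal regression quantiles have related limits \citep{Chernozhukov2005}. \citet{Kaji2023} observe in examples that adversarial estimators cope with moving supports, but their limit theory is at rate $\sqrt n$.

Robustness matters particularly in these models, since one observation outside the support makes the likelihood vanish. The Hellinger distance has been used against outliers since \citet{Beran1977}. The test-based estimators of \citet{Sart2016} and the $\rho$-estimators of \citet{BBS2017} and \citet{BB2018} attain the fast rate robustly. With $k$ outliers, their Hellinger risk bounds have a contamination term $k/n$ for a boundary parameter, but $\sqrt{k/n}$ for a shape parameter. Estimators based on total variation \citep{Yatracos1985} and their adversarial versions \citep{Gao2019} have error bounds of order $n^{-1/2}+k/n$, with faster rates in special models \citep{Baraud2021}. These are risk bounds, not limit laws, and the fast ones concern estimators built from the model densities. Two questions remain: whether a GAN can attain the optimal rates, and what the joint limit of its parameters then is.

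We answer both for the Hellinger GAN. Write the generator parameter as $\theta=(\xi,\lambda)$, where $\xi$ determines the support, and let $\beta=(\lambda,\alpha)$ collect the shape parameter and the discriminator parameter. We add to the discriminator a gate, which depends neither on $n$ nor on $k$. With probability at least $1-C\exp(-t)$, the solutions of the resulting game satisfy
\[
|\xi_n-\xi_\ast|\le C\,\frac{k+t}{n},\qquad
|\beta_n-\beta_\ast|\le C\Big(\sqrt{\frac tn}+\frac kn\Big),
\]
and no estimator of $\xi$ or $\lambda$ does better. Our main result, Theorem~\ref{th:main}, states that without outliers
\[
\big(n(\xi_n-\xi_\ast),\ \sqrt n(\beta_n-\beta_\ast)\big)\stackrel{d}{\longrightarrow}\big(H,\ N(0,J^{-1}SJ^{-1})\big),
\]
with independent components, where $H$ solves an explicit game driven by a Poisson process. The Gaussian part persists under $o(\sqrt n)$ outliers. When $\xi$ is absent there is no gate, and we recover the theorem of \citet{SVA2025} with a corrected Hessian condition, a finite-sample bound and resistance to outliers. To our knowledge, this is the first limit theorem for a GAN at a rate faster than $\sqrt n$.

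Two qualifications apply. If the volume of the support varies with $\xi$, the rate $n$ is proved for a loss that includes a penalty of arbitrary positive weight; for the unpenalized loss we prove the rate $n/\log n$ and the same Gaussian limit. Also, the limiting game may have ties, in which case we describe the subsequential limits. Almost every small linear tilt of the loss removes the ties.

Section~\ref{sec:loss} defines the estimator. Section~\ref{sec:asymptotic} proves uniqueness of the population solution, the rates and the joint limit. Section~\ref{sec:robust} contains the lower bounds. Section~\ref{sec:examples} compares the gated and ungated estimators and computes a limit in closed form, and Section~\ref{sec:conclusion} lists what is left open.

\section{Gated Hellinger-type Loss}
\label{sec:loss}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P_\ast$ on $\R^d$ and empirical measure $P_n$. We observe the sample after at most $k$ of its points have been replaced, by a rule that may be randomized and may depend on the whole sample. The empirical measure of the observed points is $\tilde P_n$, and $k$ is unknown. We write $\mu$ for Lebesgue measure, $\nu g=\int g\,d\nu$, and $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

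The generator $G_\theta$, $\theta\in\Theta$, maps a latent variable $Z$ to a vector with law $Q_\theta$. The discriminators are functions $D_\alpha:\R^d\to[0,1]$, $\alpha\in\Lambda$. For a probability measure $\nu$, put
\[
A_\nu(\alpha)=\nu D_\alpha^{1/2},\qquad B(\theta,\alpha)=Q_\theta(1-D_\alpha)^{1/2},\qquad \gamma_\nu(\theta,\alpha)=A_\nu(\alpha)B(\theta,\alpha).
\]
The two losses of \citet{SVA2025} are the approximated loss $2\gamma_\nu-2$ and the complete loss
\[
\HD^2_\nu(\theta,\alpha)=\iint\big\{D_\alpha^{1/2}(x)-(1-D_\alpha(y))^{1/2}\big\}^2\,d\nu(x)\,dQ_\theta(y).
\]
Each is minimized in $\theta$ and maximized in $\alpha$. As in their theory, expectations over $Z$ are computed exactly.

\begin{remark}
We build on $\gamma_\nu$, because the complete loss degenerates for rich discriminators. If every $D_\alpha$ takes values in $[\delta,1-\delta]$, then $\HD^2_\nu\le(\sqrt{1-\delta}-\sqrt\delta)^2$, with equality for the constant discriminator $\delta$. When this constant belongs to the class, $\sup_\alpha\HD^2_\nu$ depends neither on $\theta$ nor on the data. We return to the complete loss in Remark~\ref{rem:source}.
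\end{remark}

\subsection{Gated objective function}

Let $\theta=(\xi,\lambda)\in\Theta=\Xi\times\Upsilon$, with $\Xi\subset\R^r$, and suppose that the support $K_\xi$ of $Q_\theta$ depends on $\xi$ only. We put $\beta=(\lambda,\alpha)$ and write either $(\theta,\alpha)$ or $(\xi,\beta)$ for the same point.

\begin{definition}
A \emph{gate} is a pair $\omega=(\eta,s)\in\Omega=\Xi\times\{0,1\}$. The gated discriminator $D_{\alpha,\omega}$ equals $D_\alpha$ on $K_\eta$ and equals $s$ outside $K_\eta$. For fixed $\kappa\ge0$ and $\iota\in\R^r$, the gated loss is
\begin{equation}
\label{eq:loss}
\Gamma_\nu(\theta,\alpha,\omega)=\nu D_{\alpha,\omega}^{1/2}\cdot Q_\theta(1-D_{\alpha,\omega})^{1/2}-\kappa\,\mu(K_\eta\setminus K_\xi)+\iota^\top\xi .
\end{equation}
\end{definition}

For $\kappa=0$ and $\iota=0$ this is the loss $\gamma_\nu$ applied to the gated discriminators. The penalty $\kappa$ serves only to remove a logarithm, and the tilt $\iota$ only to break ties. Evaluating \eqref{eq:loss} requires the generator and a membership test for $K_\eta$, but no density. If $K_\eta$ is a polytope, the test is a two-layer threshold network.

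We call $(x,y)$ a \emph{$\delta$-solution} of a game $\inf_x\sup_y\phi(x,y)$ if
\[
\sup_{y'}\phi(x,y')\le\inf_{x'}\sup_{y'}\phi(x',y')+\delta
\qquad\text{and}\qquad
\phi(x,y)\ge\sup_{y'}\phi(x,y')-\delta .
\]
A solution is a $0$-solution. Our estimator $(\theta_n,\alpha_n,\omega_n)$ is any measurable $n^{-2}$-solution of
\[
\inf_{\theta\in\Theta}\ \sup_{(\alpha,\omega)\in\Lambda\times\Omega}\Gamma_{\tilde P_n}(\theta,\alpha,\omega),
\]
and $\xi_n$, $\lambda_n$, $\beta_n$, $\eta_n$ denote its components. Any of $\xi$, $\lambda$, $\alpha$ may be absent. When $r=0$ there is no gate, $\Gamma_\nu=\gamma_\nu$, and nothing is assumed about supports or densities.

\subsection{Role of the square root}

Suppose that $D_\alpha\equiv1/2$, and let $x=\nu(K_\eta^c)$ and $y=Q_\theta(K_\eta^c)$. The product in \eqref{eq:loss} equals
\begin{equation}
\label{eq:half}
\tfrac12(1-x)\{1+(\sqrt2-1)y\}\ \text{ if } s=0,\qquad
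\tfrac12\{1+(\sqrt2-1)x\}(1-y)\ \text{ if } s=1 .
\end{equation}
A gate that cuts equal masses from both laws lowers the payoff, because $\sqrt2-1<1$. A gate that cuts mass from only one law, and labels it correctly, raises the payoff in proportion to that mass. The maximized loss therefore has a kink at the true support, which is the source of the rate $n$. The choice of the gate resembles the excess mass estimation of a set \citep{Polonik1995}. One observation changes \eqref{eq:half} by at most $1/n$, whereas under the cross-entropy loss one observation outside a gate with $s=0$ gives the value $-\infty$.

\section{Asymptotic Properties}
\label{sec:asymptotic}

The results hold for all $P_\ast$ in a neighbourhood of a reference law $P_0$. The letters $c$ and $C$ denote positive constants that may depend on the generator, the discriminators, $\kappa$ and $P_0$, but not on $n$, $k$, $t$, $\iota$ or $P_\ast$.

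\subsection{Existence and Uniqueness}

We make the following assumptions on the two players. Smoothness on a compact set means smoothness on a neighbourhood of it.
\begin{itemize}
\item[$(H_D)$] $\Lambda$ is compact and convex. The map $(\alpha,x)\mapsto D_\alpha(x)$ is $\mathcal C^2$, has bounded first and second derivatives, and is bounded away from $0$ and $1$.
\item[$(H_G)$] $\Xi$ and $\Upsilon$ are compact and convex. The map $\theta\mapsto G_\theta(z)$ is $\mathcal C^2$, with first and second derivatives bounded uniformly in $z$.
\item[$(H_K)$] If $r\ge1$, then $K_\xi=\Phi_\xi(K)$, where $K$ is a convex body with $0$ in its interior, each $\Phi_\xi$ is a diffeomorphism of $\R^d$, and $(\xi,z)\mapsto\Phi_\xi(z)$ is $\mathcal C^1$. The law $Q_\theta$ has density $f_\theta\mathbf 1_{K_\xi}$, where $(\theta,x)\mapsto f_\theta(x)$ is positive and locally Lipschitz on $\Theta\times\R^d$. For some $c_0>0$,
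\begin{equation}
\label{eq:sep}
\mu(K_\xi\triangle K_\eta)\ge c_0|\xi-\eta|,\qquad \xi,\eta\in\Xi .
\end{equation}
\end{itemize}
Conditions $(H_D)$ and $(H_G)$ correspond to $(H_1)$ and $(H_2)$ of \citet{SVA2025}, with the bounds needed to differentiate the square roots made explicit. They imply that $A_\nu$ and $B$ are $\mathcal C^2$.

The density requirement in $(H_K)$ holds, for instance, if $Z$ is uniform on $K$ and $G_\theta=\Phi_\xi\circ\Psi_\lambda$, where $\Phi$ and $\Psi$ are $\mathcal C^2$ families of diffeomorphisms and $\Psi_\lambda(K)=K$. Inequality \eqref{eq:sep} holds whenever $\xi$ is a Lipschitz function of finitely many integrals $\int_{K_\xi}g\,d\mu$ of polynomials $g$. This covers location--scale families of any convex body, and families of ellipsoids.

The next two assumptions concern $P_0$, and in them $\iota=0$.
\begin{itemize}
\item[$(H_J)$] All solutions of the game $\Gamma_{P_0}$ have the same component $(\theta_0,\alpha_0)=(\xi_0,\beta_0)$, which is interior. The point $\beta_0$ is critical for $\gamma_{P_0}(\xi_0,\cdot)$, and the Hessian $J^0$ there satisfies
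\[
J^0_{\alpha\alpha}\prec0,\qquad J^0_{\lambda\lambda}-J^0_{\lambda\alpha}(J^0_{\alpha\alpha})^{-1}J^0_{\alpha\lambda}\succ0 .
\]
\item[$(H_B)$] If $r\ge1$, then $P_0$ has density $f_0\mathbf 1_{K_{\xi_0}}$, with $f_0$ continuous and positive on $\R^d$. For $s=0,1$, the functions
\begin{equation}
\label{eq:weights}
u_s=B(\theta_0,\alpha_0)\,(s-D_{\alpha_0}^{1/2}),\qquad
w_s=A_{P_0}(\alpha_0)\,\{1-s-(1-D_{\alpha_0})^{1/2}\}
\end{equation}
satisfy $u_sf_0+w_sf_{\theta_0}<0$ on $K_{\xi_0}$. Moreover
\[
|\nabla_\xi\gamma_{P_0}(\theta_0,\alpha_0)|<\frac{c_0c_1^2}{2c_1+\kappa},\qquad
\text{where } c_1=\min_{K_{\xi_0}}\min\{u_1f_0,\,w_0f_{\theta_0}\}>0 .
\]
\end{itemize}
Condition $(H_J)$ replaces $(H_3)$ of \citet{SVA2025}, which asks for a positive definite Hessian. That cannot hold at an interior maximizer in $\alpha$. We also assume uniqueness at $P_0$, since identifiability of the two families does not imply it. Condition $(H_B)$ limits the misspecification. For a correctly specified model, both follow from rank conditions.

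\begin{proposition}
\label{prop:model}
Assume $(H_D)$, $(H_G)$ and $(H_K)$. Let $\theta_0$ and $\alpha_0$ be interior points, and put $T=\nabla_\alpha D_{\alpha_0}$. Suppose that
\begin{itemize}
\item[(a)] $D_{\alpha_0}\equiv1/2$, and no other $D_\alpha$ equals $1/2$ almost everywhere under $Q_{\theta_0}$;
\item[(b)] the components of $T$ are linearly independent in $L^2(Q_{\theta_0})$;
\item[(c)] the map $\lambda\mapsto Q_{(\xi_0,\lambda)}T$ takes the value $Q_{\theta_0}T$ only at $\lambda_0$, and its Jacobian $M$ at $\lambda_0$ has full column rank.
\end{itemize}
Then $P_0=Q_{\theta_0}$ satisfies $(H_J)$ and $(H_B)$ for every $\kappa\ge0$.
\end{proposition}

\begin{proof}
For any discriminator $D$,
\[
P_0D^{1/2}\cdot P_0(1-D)^{1/2}\le\tfrac14\big[P_0\{D^{1/2}+(1-D)^{1/2}\}\big]^2\le\tfrac12,
\]
with equality only if $D=1/2$ almost everywhere. So the maximum of $\Gamma_{P_0}$ at $\theta_0$ is $1/2$. It is attained at $\alpha_0$ with $\eta=\xi_0$, and by (a) at no other $\alpha$.

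Let $\theta\ne\theta_0$. If $\mu(K_{\xi_0}\setminus K_\xi)>0$, take $\alpha_0$ and the gate $(\xi,1)$. If this measure is zero and $\xi\ne\xi_0$, then $\mu(K_\xi\setminus K_{\xi_0})>0$, and we take $\alpha_0$ and the gate $(\xi_0,0)$. In both cases the penalty vanishes and \eqref{eq:half} exceeds $1/2$. If $\xi=\xi_0$, take $\eta=\xi_0$, so that $\Gamma_{P_0}=\gamma_{P_0}$. At $\alpha_0$ this function has value $1/2$ and $\alpha$-gradient $(P_0T-Q_\theta T)/2\ne0$, so its maximum again exceeds $1/2$.

By Appendix~\ref{app:derivatives}, the whole gradient of $\gamma_{P_0}$ vanishes at $(\theta_0,\alpha_0)$, and
\begin{equation}
\label{eq:hessian}
J^0_{\lambda\lambda}=0,\qquad J^0_{\alpha\lambda}=-M/2,\qquad J^0_{\alpha\alpha}=-W,\qquad W=P_0(TT^\top)+(P_0T)(P_0T)^\top .
\end{equation}
By (b) and (c), the matrices $W$ and $M^\top W^{-1}M$ are positive definite. This proves $(H_J)$. Finally, $f_0=f_{\theta_0}$ and $u_s+w_s=2^{-1/2}-1<0$, which proves $(H_B)$.
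\end{proof}

For the rest of this section all five assumptions are in force. If $r\ge1$, let $\cP(\eps)$ be the set of laws $P_\ast$ with density $f_\ast\mathbf 1_{K_\ast}$, where $K_\ast=K_{\xi_\ast}$, the function $f_\ast$ is continuous, and
\[
|\xi_\ast-\xi_0|\le\eps,\qquad \sup_{K_\ast}|f_\ast-f_0|\le\eps .
\]
If $r=0$, let $\cP(\eps)=\{P_\ast:\TV(P_\ast,P_0)\le\eps\}$. We first give two lemmas, one on the geometry of the gates and one on smooth games. Let $\rho$ be the Minkowski functional of $K$, so that $K_\eta=\{x:\rho(\Phi_\eta^{-1}x)\le1\}$.

\begin{lemma}
\label{lem:geometry}
Let $r\ge1$ and $\bar K=\bigcup_\xi K_\xi$. There is a constant $L$ such that $\eta\mapsto\rho(\Phi_\eta^{-1}x)$ is $L$-Lipschitz for every $x\in\bar K$. The set
\[
Y(\eta,\delta)=\{x\in\bar K:|\rho(\Phi_\eta^{-1}x)-1|\le L\delta\}
\]
has volume at most $C\delta$, and contains $K_\eta\triangle K_{\eta'}$ whenever $|\eta-\eta'|\le\delta$. Consequently $\TV(Q_\theta,Q_{\theta'})\le C|\theta-\theta'|$, and $\TV(P_\ast,P_0)\le C\eps$ for $P_\ast\in\cP(\eps)$.
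\end{lemma}

\begin{proof}
The set $\bar K$ is compact, $\rho$ is Lipschitz, and $(\eta,x)\mapsto\Phi_\eta^{-1}x$ is $\mathcal C^1$ by the inverse function theorem. This gives $L$ and the inclusion. For $\delta\le1$, the volume bound follows from $\mu\{\rho\le a\}=a^d\mu(K)$ and the local boundedness of the Jacobian of $\Phi_\eta$. For $\delta>1$ it follows from $\mu(\bar K)<\infty$. The last two bounds are obtained by integrating the difference of the densities separately over the intersection and the symmetric difference of the supports.
\end{proof}

The second lemma is a minimax form of the stability of minimizers under quadratic growth \citep{BS2000}.

\begin{lemma}
\label{lem:stability}
For every sufficiently small closed ball $\cV$ centred at $\alpha_0$, and then every sufficiently small closed ball $\cU$ centred at $\lambda_0$, the following holds for all $\phi$ close enough to $\phi_0=\gamma_{P_0}(\xi_0,\cdot)$ in $\mathcal C^2(\cU\times\cV)$.
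\begin{itemize}
\item[(i)] The game $\phi$ on $\cU\times\cV$ has a unique solution $\beta_\phi$. It is a critical point, the Hessian of $\phi$ is invertible, and $|\beta-\beta_\phi|\le C|\nabla\phi(\beta)|$ on $\cU\times\cV$.
\item[(ii)] Let $\psi$ be $e$-Lipschitz, $e\ge0$. Every $e^2$-solution of the game $\phi+\psi$ is within $Ce$ of $\beta_\phi$, and the value of this game is within $Ce^2$ of $(\phi+\psi)(\beta_\phi)$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $J^0$ is invertible. We may assume that, throughout $\cU\times\cV$, we have $\nabla^2_{\alpha\alpha}\phi\preceq-cI$, the Schur complement of this block is $\succeq cI$, and $\|\nabla^2\phi-J^0\|\le\frac12\|(J^0)^{-1}\|^{-1}$. The last bound gives $|\beta-\beta'|\le C|\nabla\phi(\beta)-\nabla\phi(\beta')|$.

The unique maximizer of $\phi_0(\lambda_0,\cdot)$ is the centre of $\cV$. Hence, for small $\cU$ and $\phi$ close to $\phi_0$, the unique maximizer $\alpha(\lambda)$ of $\phi(\lambda,\cdot)$ is interior for all $\lambda\in\cU$. By the implicit function theorem it is $C$-Lipschitz, and the Hessian of $\bar\phi(\lambda)=\phi(\lambda,\alpha(\lambda))$ is the Schur complement. So $\bar\phi$ is strongly convex. Its minimizer $\lambda_\phi$ is the centre of $\cU$ when $\phi=\phi_0$, and is therefore interior when $\phi$ is close to $\phi_0$. This proves (i), with $\beta_\phi=(\lambda_\phi,\alpha(\lambda_\phi))$.

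For (ii), put $\chi(\lambda)=(\phi+\psi)(\lambda,\alpha(\lambda))$. Then
\begin{align*}
(\phi+\psi)(\lambda,\alpha)&\le\chi(\lambda)-\tfrac c2|\alpha-\alpha(\lambda)|^2+e|\alpha-\alpha(\lambda)|,\\
\chi(\lambda)&\ge\chi(\lambda_\phi)+\tfrac c2|\lambda-\lambda_\phi|^2-Ce|\lambda-\lambda_\phi| .
\end{align*}
The first line gives $\chi\le\sup_\alpha(\phi+\psi)\le\chi+e^2/(2c)$. With the second line, this proves the claim on the value. An $e^2$-solution satisfies $\chi(\lambda)\le\chi(\lambda_\phi)+Ce^2$ and $(\phi+\psi)(\lambda,\alpha)\ge\chi(\lambda)-e^2$. The two lines then give $|\lambda-\lambda_\phi|\le Ce$ and $|\alpha-\alpha(\lambda)|\le Ce$.
\end{proof}

The next proposition is deterministic, and we shall apply it to both population and empirical measures. Let $\mathcal F$ consist of the functions $D_{\alpha,\omega}^{1/2}$, the functions $D_\alpha^{1/2}$, and the first and second partial derivatives of the latter in $\alpha$. Measure the size of a gate by
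\[
m(\eta)=\mu(K_\ast\setminus K_\eta)+\kappa\,\mu(K_\eta\setminus K_\ast).
\]
We consider probability measures $\nu$ such that
\begin{gather}
\sup_{g\in\mathcal F}|\nu g-P_0g|\le\eps,\label{eq:C1}\\
\Big|\int_{K_\eta^c}u_s\,d(\nu-P_\ast)\Big|\le\eps\,m(\eta)+e\qquad\text{for all }\eta\in\Xi,\ s\in\{0,1\}.\label{eq:C2}
\end{gather}
We write $\beta(\nu)$ for the solution of the ungated game $\gamma_\nu(\xi_\ast,\cdot)$ on $\cU\times\cV$.

\begin{proposition}
\label{prop:det}
There are balls $\cU$, $\cV$ and a number $\eps\in(0,1]$ with the following property. Let $P_\ast\in\cP(\eps)$, $|\iota|\le\eps$ and $0\le e\le\eps$. Let $\nu$ satisfy \eqref{eq:C1} and \eqref{eq:C2}, and let $\TV(\nu,\tilde\nu)\le e$. Then Lemma~\ref{lem:stability} applies to $\gamma_\nu(\xi_\ast,\cdot)$, and every $e^2$-solution of the game $\Gamma_{\tilde\nu}$ satisfies
\[
|\xi-\xi_\ast|+|\beta-\beta(\nu)|+m(\eta)\le Ce .
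\]
\end{proposition}

\begin{proof}
Write $\bar\Gamma=\sup_\omega\Gamma_{\tilde\nu}$ and $\Gamma_{\tilde\nu}=\gamma_{\tilde\nu}+\iota^\top\xi+R$, where
\begin{gather}
R=B\Delta_1+A_{\tilde\nu}\Delta_2+\Delta_1\Delta_2-\kappa\mu(K_\eta\setminus K_\xi),\label{eq:R}\\
\Delta_1=\int_{K_\eta^c}(s-D_\alpha^{1/2})\,d\tilde\nu,\qquad
\Delta_2=\int_{K_\xi\setminus K_\eta}\{1-s-(1-D_\alpha)^{1/2}\}f_\theta\,d\mu.\nonumber
\end{gather}
For both values of $s$ we have $\Delta_1\Delta_2\le0$. If $r=0$, then $R=0$ and Steps 1 and 3 are not needed.

\emph{Step 1: the effect of the gate.} Let $\xi$, $\lambda$, $\alpha$ be within $\delta$ of $\xi_0$, $\lambda_0$, $\alpha_0$, and let $\eps\le\delta\le1$. In this step the constants do not depend on $\delta$, and $o(1)$ refers to $\delta\to0$. Each $u_s$ has constant sign and is bounded away from zero, so \eqref{eq:C2} gives
\begin{equation}
\label{eq:mass}
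\tilde\nu(K_\eta^c)\le C\{m(\eta)+e\}.
\end{equation}
The functions $B(s-D_\alpha^{1/2})$ and $A_{\tilde\nu}\{1-s-(1-D_\alpha)^{1/2}\}$ are uniformly within $C\delta$ of $u_s$ and $w_s$. By \eqref{eq:C2} and \eqref{eq:mass},
\begin{align*}
B\Delta_1&=\int_{K_\ast\setminus K_\eta}u_sf_0\,d\mu+O\big(\delta m(\eta)+e\big),\\
A_{\tilde\nu}\Delta_2&=\int_{K_\xi\setminus K_\eta}\{w_sf_{\theta_0}+O(\delta)\}\,d\mu .
\end{align*}
The sets $K_\ast$ and $K_\xi$ lie within distance $C\delta$ of $K_{\xi_0}$. By $(H_B)$ and continuity, on these sets $u_sf_0+w_sf_{\theta_0}\le-c$ for small $\delta$, and both $u_1f_0$ and $w_0f_{\theta_0}$ are at least $c_1-o(1)$. By Lemma~\ref{lem:geometry}, replacing $K_\xi$ by $K_\ast$ in the last integral and in the penalty costs at most $C|\xi-\xi_\ast|$. Hence, for small $\delta$ and every gate,
\begin{equation}
\label{eq:upper}
R\le-c\,m(\eta)+C(|\xi-\xi_\ast|+e).
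\end{equation}

For a lower bound, put $m_1=\mu(K_\ast\setminus K_\xi)$ and $m_2=\mu(K_\xi\setminus K_\ast)$. The gate $(\xi,1)$ has $\Delta_2=0$ and no penalty. The gate $(\xi_\ast,0)$ has $|\Delta_1|\le Ce$. For these two gates, respectively,
\begin{equation}
\label{eq:two-gates}
\begin{aligned}
R&\ge c_1m_1-o(1)(m_1+m_2)-Ce,\\
R&\ge c_1m_2-\kappa m_1-o(1)m_2-Ce .
\end{aligned}
\end{equation}
Average the two bounds, with weight $c_1/(2c_1+\kappa)$ on the second. This gives
\[
\sup_\omega R\ge\Big\{\frac{c_1^2}{2c_1+\kappa}-o(1)\Big\}(m_1+m_2)-Ce,
\]
and $m_1+m_2\ge c_0|\xi-\xi_\ast|$ by \eqref{eq:sep}. The $\xi$-gradient of $\gamma_{\tilde\nu}+\iota^\top\xi$ is $\nabla_\xi\gamma_{P_0}(\theta_0,\alpha_0)+O(\delta)$. Also $\sup_\omega R\le Ce$ at $\xi=\xi_\ast$, by \eqref{eq:upper}. The strict gradient inequality in $(H_B)$ therefore yields, for small $\delta$,
\begin{equation}
\label{eq:kink}
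\bar\Gamma(\xi,\beta)\ge\bar\Gamma(\xi_\ast,\beta)+c|\xi-\xi_\ast|-Ce .
\end{equation}
We fix such a $\delta$.

\emph{Step 2: localization.} The function $\Gamma_{P_0}$ with $\iota=0$ is continuous on a compact set, by Lemma~\ref{lem:geometry}, and $\Gamma_{\tilde\nu}$ is uniformly within $C\eps$ of it. Choose $\cV$ as in Lemma~\ref{lem:stability}, with radius at most $\delta$. By $(H_J)$, the supremum of $\Gamma_{P_0}(\theta_0,\alpha,\omega)$ over $\alpha\notin\cV$ and $\omega\in\Omega$ is strictly smaller than the overall maximum. A positive gap persists for $\theta\in\cX\times\cU$, where $\cX$ and $\cU$ are small closed balls around $\xi_0$ and $\lambda_0$ with radii at most $\delta$. By $(H_J)$ again, outside $\cX\times\cU$ the function $\max_{\alpha,\omega}\Gamma_{P_0}$ exceeds its minimum by a fixed positive amount.

For small $\eps$ it follows that every $e^2$-solution has $(\xi,\lambda,\alpha)\in\cX\times\cU\times\cV$. Moreover, for $\theta\in\cX\times\cU$ the supremum over $\Lambda$ may be restricted to $\cV$. We decrease $\eps$ so that $\xi_\ast$ is interior to $\cX$ and Lemma~\ref{lem:stability} applies to $\phi=\gamma_\nu(\xi_\ast,\cdot)$. The latter is possible by \eqref{eq:C1} and the uniform continuity of the derivatives of $B$.

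\emph{Step 3: the boundary parameter.} Take the supremum over $\alpha\in\cV$ in \eqref{eq:kink}, and compare an $e^2$-solution $(\xi,\lambda)$ with the competitor $(\xi_\ast,\lambda)$. We get $c|\xi-\xi_\ast|\le Ce+e^2$.

\emph{Step 4: the remaining parameters.} Fix any $\xi\in\cX$ and put $e'=e+|\xi-\xi_\ast|$. By \eqref{eq:two-gates}, the gate $(\xi_\ast,0)$ has $R\ge-Ce'$. By \eqref{eq:upper}, there is then a constant $C_1$ such that every gate with $m(\eta)>C_1e'$ falls short of this gate by more than $e^2$, for all $\beta\in\cU\times\cV$. So the supremum over $\omega$ may be restricted to $\{m(\eta)\le C_1e'\}$, a set that does not depend on $\beta$.

On this set, $\tilde\nu(K_\eta^c)+\mu(K_\xi\setminus K_\eta)\le Ce'$ by \eqref{eq:mass} and Lemma~\ref{lem:geometry}. Hence $\Delta_1$ and $\Delta_2$ are bounded by $Ce'$ and are $Ce'$-Lipschitz in $\beta$. By \eqref{eq:R}, the functions $R$ and $\sup_\omega R$ are $Ce'$-Lipschitz in $\beta$. The $\beta$-gradient of $\gamma_{\tilde\nu}(\xi,\cdot)-\phi$ is also $O(e')$. Thus
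\begin{equation}
\label{eq:lipschitz}
\bar\Gamma(\xi,\cdot)-\phi\ \text{ is $Ce'$-Lipschitz on }\cU\times\cV .
\end{equation}
For an $e^2$-solution, Step 3 gives $e'\le Ce$, and so $m(\eta)\le Ce$. Its component $\beta$ is an $e^2$-solution of the game $\bar\Gamma(\xi,\cdot)$ on $\cU\times\cV$. Lemma~\ref{lem:stability}(ii) gives $|\beta-\beta(\nu)|\le Ce$.
\end{proof}

From now on $\cX$, $\cU$, $\cV$ and $\eps$ are those of this proof, and $\eps_0\in(0,\eps]$ is a sufficiently small constant.

\begin{theorem}[Existence and uniqueness]
\label{th:unique}
Let $P_\ast\in\cP(\eps_0)$ and $|\iota|\le\eps_0$. The game $\Gamma_{P_\ast}$ has a solution, and every solution has $\xi=\xi_\ast$ and $\beta=\beta_\ast$, where $\beta_\ast=(\lambda_\ast,\alpha_\ast)=\beta(P_\ast)$.
\end{theorem}

\begin{proof}
Existence follows from continuity and compactness. For small $\eps_0$, the measure $\nu=P_\ast$ satisfies \eqref{eq:C1} by Lemma~\ref{lem:geometry}. It satisfies \eqref{eq:C2} with $e=0$. Apply Proposition~\ref{prop:det} with $\tilde\nu=\nu$.
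\end{proof}

We write $\theta_\ast=(\xi_\ast,\lambda_\ast)$. The population game recovers the true support even if the shape of the density is misspecified, and neither the penalty nor the tilt creates a bias. A similar insensitivity was found for the $\rho$-estimator of a uniform location by \citet{BB2017}.

\subsection{Consistency and Rates}

One more condition distinguishes the rate $n$ from the rate $n/\log n$.
\begin{itemize}
\item[$(H_V)$] Either $\kappa>0$, or $\mu(K_\xi)$ does not depend on $\xi$.
\end{itemize}
Together with \eqref{eq:sep}, it implies $m(\eta)\ge c|\eta-\xi_\ast|$. Put $\ell_n=1$ if $r=0$ or $(H_V)$ holds, and $\ell_n=1+\log n$ otherwise.

\begin{lemma}
\label{lem:empirical}
Let $P_\ast\in\cP(\eps_0)$ and $1\le t\le\eps_0n$. On an event $\mathcal E_{n,t}$ of probability at least $1-C\exp(-t)$, the measure $\nu=P_n$ satisfies \eqref{eq:C1} and \eqref{eq:C2} with $e=C(\ell_n+t)/n$.
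\end{lemma}

\begin{proof}
The class $\mathcal F$ is covered by finitely many brackets with bounded endpoints and $L^1(P_0)$-size at most $\eps/3$. For the ungated functions this follows from boundedness, continuity in $\alpha$ and compactness \citep[Example~19.8]{vdV1998}. For the gated ones, use Lemma~\ref{lem:geometry} in addition. At the endpoints $g$ we have $|P_\ast g-P_0g|\le\eps/3$ if $\eps_0$ is small. By Hoeffding's inequality, $|P_ng-P_\ast g|\le\eps/3$ at all endpoints, with probability at least $1-C\exp(-cn)$. This gives \eqref{eq:C1}.

For \eqref{eq:C2} we use a peeling argument. By Bernstein's inequality, for $0\le g\le1$, $\delta\in(0,1]$ and $x>0$,
\begin{equation}
\label{eq:bernstein}
|P_ng-P_\ast g|\le\delta P_\ast g+\frac{x}{\delta n}
\end{equation}
with probability at least $1-2\exp(-x)$. Fix $s$ and let $g_\eta=|u_s|\mathbf 1_{K_\eta^c}$. If $|\eta-\eta'|\le\delta'$, then
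\begin{equation}
\label{eq:net}
|(P_n-P_\ast)g_\eta|\le|(P_n-P_\ast)g_{\eta'}|+(P_n+P_\ast)\big(Y(\eta',\delta')\big).
\end{equation}
We apply \eqref{eq:bernstein} to $g_{\eta'}$ and to the indicator of $Y(\eta',\delta')$, for all $\eta'$ in a $\delta'$-net.

In general, take a $1/n$-net of $\Xi$ with at most $Cn^r$ points, and $x=t+r\log n$. With probability at least $1-C\exp(-t)$, the right side of \eqref{eq:net} is at most $C\delta m(\eta)+Cx/(\delta n)$ for all $\eta$. Choose $\delta$ with $C\delta\le\eps$.

Under $(H_V)$, for each integer $j\ge0$ take a $\delta2^j/n$-net of $\{\eta\in\Xi:|\eta-\xi_\ast|\le2^j/n\}$ with at most $(3/\delta)^r$ points, and $x=t+j$. The total failure probability is at most $C_\delta\exp(-t)$. On the $j$th set, the right side of \eqref{eq:net} is at most
\[
C\delta\,\frac{2^j}{n}+\frac{2(t+j)}{\delta n}\le(C+1)\delta\,\frac{2^j}{n}+C_\delta\,\frac tn .
\]
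For the first set that contains $\eta$, we have $2^j/n\le2|\eta-\xi_\ast|+1/n\le Cm(\eta)+1/n$. A small fixed $\delta$ completes the proof.
\end{proof}

Let $\beta_n^o$ be a solution of the game $\gamma_{P_n}(\xi_\ast,\cdot)$ on $\cU\times\cV$. It is the ungated Hellinger GAN estimator of an oracle who knows the support and sees the clean sample.

\begin{theorem}
\label{th:rates}
Let $P_\ast\in\cP(\eps_0)$, $|\iota|\le\eps_0$, $t\ge1$ and $\ell_n+k+t\le\eps_0n$. With probability at least $1-C\exp(-t)$, for all replacements of at most $k$ points,
\[
|\xi_n-\xi_\ast|+|\beta_n-\beta_n^o|\le C\,\frac{\ell_n+k+t}{n},\qquad
|\beta_n^o-\beta_\ast|\le C\sqrt{\frac tn}.
\]
Under $(H_V)$, the first bound also holds for $|\eta_n-\xi_\ast|$.
\end{theorem}

\begin{proof}
On $\mathcal E_{n,t}$, apply Proposition~\ref{prop:det} with $\nu=P_n$, $\tilde\nu=\tilde P_n$ and $e=C(\ell_n+k+t)/n$. Here $1/n\le e\le\eps$ for small $\eps_0$. This gives the first bound and the claim on $\eta_n$. Next, define the bounded function
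\begin{equation}
\label{eq:zeta}
\zeta(x)=\nabla_\beta\big\{D_\alpha^{1/2}(x)B(\theta,\alpha)\big\}\Big|_{(\theta_\ast,\alpha_\ast)} .
\end{equation}
Then $\nabla_\beta\gamma_\nu(\xi_\ast,\beta_\ast)=\nu\zeta$ for every $\nu$, and $P_\ast\zeta=0$. By Lemma~\ref{lem:stability}(i), $|\beta_n^o-\beta_\ast|\le C|P_n\zeta|$. Hoeffding's inequality gives the second bound.
\end{proof}

\subsection{Joint Asymptotic Distribution}

Fix $P_\ast\in\cP(\eps_0)$ and $|\iota|\le\eps_0$, and put
\[
J=\nabla^2_\beta\gamma_{P_\ast}(\xi_\ast,\beta_\ast),\qquad S=P_\ast(\zeta\zeta^\top),\qquad b=\nabla_\xi\gamma_{P_\ast}(\xi_\ast,\beta_\ast).
\]
We treat the two groups of parameters in turn.

\begin{proposition}
\label{prop:gauss}
If $k=o(\sqrt n)$, then $\sqrt n(\beta_n-\beta_\ast)=-J^{-1}\sqrt n\,P_n\zeta+o_P(1)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:rates}, $\beta_n-\beta_n^o=o_P(n^{-1/2})$. With probability tending to one, $\beta_n^o$ is a critical point of $\gamma_{P_n}(\xi_\ast,\cdot)$. Then $0=P_n\zeta+J_n(\beta_n^o-\beta_\ast)$, where $J_n$ is the average of the Hessian over the segment from $\beta_\ast$ to $\beta_n^o$. The bracketing in Lemma~\ref{lem:empirical}, carried out in $L^1(P_\ast)$ for arbitrary sizes, shows that $\mathcal F$ is a Glivenko--Cantelli class. Hence $J_n\to J$ in probability. The matrix $J$ is invertible by Lemma~\ref{lem:stability}(i).
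\end{proof}

For the boundary parameter, we use coordinates $(y,\tau)\in\partial K\times\R$ near the boundary of $K_\ast$, defined by
\[
x_n(y,\tau)=\Phi_{\xi_\ast}\big((1+\tau/n)y\big).
\]
Let $\sigma_K$ be the finite measure on $\partial K$ for which $d\mu(z)=a^{d-1}\,da\,\sigma_K(dy)$ in the polar coordinates $z=ay$. Put $\sigma(dy)=|\det\partial_z\Phi_{\xi_\ast}(y)|\,\sigma_K(dy)$. Uniformly for bounded $\tau$,
\begin{equation}
\label{eq:volume}
n\,d\mu(x_n(y,\tau))=\{1+o(1)\}\,\sigma(dy)\,d\tau .
\end{equation}
Since $\rho$ is convex and positively homogeneous, it is differentiable at $\sigma$-almost every $y$, with $\nabla\rho(y)^\top y=1$. At such $y$, define the velocity of the boundary by
\[
v(y)=-\nabla_\eta\,\rho\big(\Phi_\eta^{-1}\Phi_{\xi_\ast}(y)\big)\big|_{\eta=\xi_\ast},
\]
so that $|v|\le L$. The chain rule gives, for each such $y$ and uniformly for bounded $(\tau,a)\in\R\times\R^r$,
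\begin{equation}
\label{eq:local}
n\big\{\rho\big(\Phi_{\xi_\ast+a/n}^{-1}x_n(y,\tau)\big)-1\big\}\longrightarrow\tau-v(y)^\top a .
\end{equation}

Let $u_s^\ast$ and $w_s^\ast$ be given by \eqref{eq:weights} with $(P_\ast,\theta_\ast,\alpha_\ast)$ in place of $(P_0,\theta_0,\alpha_0)$. A function on $\R^d$ is regarded as a function of $y\in\partial K$ by evaluating it at $\Phi_{\xi_\ast}(y)$. Let $\Pi=\{(y_i,\tau_i)\}$ be a Poisson process on $\partial K\times(-\infty,0)$ with intensity $f_\ast\,\sigma(dy)\,d\tau$. For $h,a\in\R^r$, define
\begin{align*}
\cR_s(h,a)={}&\sum_iu_s^\ast(y_i)\,\mathbf 1\{\tau_i>v(y_i)^\top a\}\\
&+\int\Big[w_s^\ast f_{\theta_\ast}\{v^\top(h-a)\}_+-\kappa\{v^\top(a-h)\}_+\Big]\,d\sigma,\\
\F(h)={}&(b+\iota)^\top h+\sup_{a,s}\cR_s(h,a).
\end{align*}
In this limiting game the generator moves the boundary by $h$, and the discriminator replies with a gate $(a,s)$. The sample counterpart of $\F$, defined when $\xi_\ast+h/n\in\cX$, is the continuous function
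\[
\F_n(h)=n\Big\{\inf_{\lambda\in\cU}\ \sup_{\alpha\in\cV,\,\omega\in\Omega}\Gamma_{P_n}\big((\xi_\ast+h/n,\lambda),\alpha,\omega\big)-\gamma_{P_n}(\xi_\ast,\beta_n^o)-\iota^\top\xi_\ast\Big\}.
\]

\begin{proposition}
\label{prop:poisson}
Let $r\ge1$ and assume $(H_V)$. Almost surely, $\F$ is finite and Lipschitz, and $\F(h)\to\infty$ as $|h|\to\infty$. For the topology of uniform convergence on compact sets,
\[
\big(\F_n,\ \sqrt n\,P_n\zeta\big)\stackrel{d}{\longrightarrow}(\F,\mathbb G),
\]
where $\mathbb G\sim N(0,S)$ is independent of $\F$.
\end{proposition}

\begin{proof}
\emph{Step 1: removing $\beta$.} Let $\cR_{n,s}(h,a)$ be $n$ times \eqref{eq:R}, evaluated at $\tilde\nu=P_n$, $\xi=\xi_\ast+h/n$, $\eta=\xi_\ast+a/n$ and $\beta=\beta_n^o$. For $0<\varrho\le\infty$, let $\cM_n^\varrho(h)$ and $\cM^\varrho(h)$ be the suprema of $\cR_{n,s}(h,a)$ and $\cR_s(h,a)$ over $s$ and the admissible $a$ with $|a|\le\varrho$.

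For fixed $t$ and large $n$, the proof of Proposition~\ref{prop:det} applies on $\mathcal E_{n,t}$, with $\nu=\tilde\nu=P_n$ and $e=Ct/n$. By \eqref{eq:lipschitz} and Lemma~\ref{lem:stability}(ii), the value of the game in the definition of $\F_n(h)$ is within $C(t+|h|)^2/n^2$ of $\bar\Gamma(\xi_\ast+h/n,\beta_n^o)$. Also $\nabla_\xi\gamma_{P_n}(\xi_\ast+h/n,\beta_n^o)\to b$ in probability, uniformly for bounded $h$. Hence, with the same uniformity,
\begin{equation}
\label{eq:reduction}
\F_n(h)=(b+\iota)^\top h+\cM_n^\infty(h)+o_P(1).
\end{equation}
By Step 4 of that proof, $(H_V)$ and \eqref{eq:kink}, on $\mathcal E_{n,t}$ we also have
\begin{gather}
\cM_n^\infty(h)=\cM_n^\varrho(h)\quad\text{for }\varrho\ge C(t+|h|),\label{eq:bounded-gate}\\
\F_n(h)\ge\F_n(0)+c|h|-Ct.\label{eq:coercive}
\end{gather}

\emph{Step 2: the points near the boundary.} Fix $\varrho<\infty$. Let $\Pi_n$ be the set of coordinates $(y,\tau)$ of the observations with $\tau\ge-2L\varrho$. By Lemma~\ref{lem:geometry}, no other observation lies outside $K_{\xi_\ast+a/n}$ for any $|a|\le2\varrho$. The number of points of $\Pi_n$ is binomial with a convergent mean. Given their number, the points are i.i.d., with a density that converges uniformly by \eqref{eq:volume}. So $\Pi_n$ converges in total variation to the restriction of $\Pi$ to $\{\tau\ge-2L\varrho\}$.

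Given $\Pi_n$, the other observations are i.i.d.\ from a law within $O(1/n)$ of $P_\ast$ in total variation. Under that law, the bounded function $\zeta$ has mean $O(1/n)$ and covariance $S+o(1)$. By Lindeberg's theorem, the conditional law of $\sqrt nP_n\zeta$ given any fixed finite configuration tends to $N(0,S)$. Thus $\sqrt nP_n\zeta$ is asymptotically independent of every fixed measurable function of $\Pi_n$. For each $n$ we couple the sample with a copy of $\Pi$, so that the restriction of $\Pi$ equals $\Pi_n$ with probability tending to one.

\emph{Step 3: bounded gates.} Uniformly for bounded $(h,a)$, the quantities $n\Delta_1$ and $n\Delta_2$ are $O_P(1)$. Since $\beta_n^o\to\beta_\ast$ in probability, \eqref{eq:R} gives
\begin{align*}
\cR_{n,s}(h,a)={}&\sum_{i=1}^nu_s^\ast(X_i)\mathbf 1\{X_i\notin K_\eta\}\\
&+n\int_{K_\xi\setminus K_\eta}w_s^\ast f_{\theta_\ast}\,d\mu-n\kappa\mu(K_\eta\setminus K_\xi)+o_P(1).
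\end{align*}
By \eqref{eq:volume}, \eqref{eq:local} and dominated convergence, the two deterministic terms converge to the integral in $\cR_s(h,a)$. They are $C$-Lipschitz in $(h,a)$ by Lemma~\ref{lem:geometry}, so the convergence is uniform on bounded sets.

The sum is discontinuous in $a$, and we handle it by rescaling $a$. Fix $\delta\in(0,1/2)$ and a finite configuration with all $\tau_i<0$ and all $v_i=v(y_i)$ defined. If $\tau_i>(1-\delta)v_i^\top a$, then $\tau_i-v_i^\top a\ge\delta|\tau_i|$. If $\tau_i\le(1+\delta)v_i^\top a$, then $\tau_i-v_i^\top a\le-\delta|\tau_i|/2$. By \eqref{eq:local}, for all large $n$, all $i$ and all $|a|\le\varrho$,
\[
\mathbf 1\{\tau_i>(1-\delta)v_i^\top a\}\le\mathbf 1\{x_n(y_i,\tau_i)\notin K_{\xi_\ast+a/n}\}\le\mathbf 1\{\tau_i>(1+\delta)v_i^\top a\}.
\]
Under the coupling, these inequalities hold with probability tending to one. The sign of $u_s^\ast$ depends only on $s$. So, up to an error $C\delta\varrho+o_P(1)$, the value $\cR_{n,s}(h,a)$ lies between $\cR_s(h,(1-\delta)a)$ and $\cR_s(h,(1+\delta)a)$, in an order that depends only on $s$. Take suprema and let $\delta\to0$. For each $\varrho'\le\varrho$, uniformly for bounded $h$,
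\begin{equation}
\label{eq:sandwich}
\cM^{\varrho'/2}(h)-o_P(1)\le\cM_n^{\varrho'}(h)\le\cM^{2\varrho'}(h)+o_P(1).
\end{equation}

\emph{Step 4: all gates.} Fix $t$ and a compact set $\mathcal H$. Choose $\varrho_0$ so that \eqref{eq:bounded-gate} applies on $\mathcal H$, and let $\varrho\ge4\varrho_0$. Use \eqref{eq:sandwich} with $\varrho'=\varrho$ and with $\varrho'=\varrho_0$. On $\mathcal E_{n,t}$, uniformly on $\mathcal H$,
\[
\cM^{\varrho/2}-o_P(1)\le\cM_n^\infty\le\cM^{2\varrho_0}+o_P(1).
\]
We have $\cM^{\varrho/2}\ge\cM^{2\varrho_0}$, and the joint law of these two processes does not depend on $n$. So they coincide on $\mathcal H$ with probability at least $1-C\exp(-t)$. Letting $\varrho\to\infty$, the same holds for $\cM^\infty$ and $\cM^{2\varrho_0}$. The display also shows that $\cM_n^\infty=\cM^{2\varrho_0}+o_P(1)$ on $\mathcal E_{n,t}$, and $\cM^{2\varrho_0}$ depends only on the restriction of $\Pi$. Since $t$ is arbitrary, $\F$ is almost surely finite, and the joint convergence follows from \eqref{eq:reduction} and Step 2.

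The function $\F$ is Lipschitz because the functions $\cR_s(\cdot,a)$ are uniformly Lipschitz. By the portmanteau theorem, \eqref{eq:coercive} holds for $\F$ and all $h$ with probability at least $1-C\exp(-t)$. Hence $\F(h)\to\infty$ almost surely.
\end{proof}

We can now state the main result.

\begin{theorem}[Joint limit]
\label{th:main}
Assume $(H_D)$, $(H_G)$, $(H_K)$, $(H_J)$ and $(H_B)$. There is $\eps_0>0$ such that the following holds for all $P_\ast\in\cP(\eps_0)$ and $|\iota|\le\eps_0$.
\begin{itemize}
\item[(i)] If $k=o(\sqrt n)$, then $\xi_n-\xi_\ast=O_P\big((\ell_n+k)/n\big)$ and
\[
\sqrt n(\beta_n-\beta_\ast)\stackrel{d}{\longrightarrow}N(0,J^{-1}SJ^{-1}).
\]
\item[(ii)] Let $r\ge1$ and $k=0$, and assume $(H_V)$. Then the sequence
\[
\big(n(\xi_n-\xi_\ast),\ \sqrt n(\beta_n-\beta_\ast)\big)
\]
is tight. Every subsequential limit is the law of a pair $(H,-J^{-1}\mathbb G)$, where $(\F,\mathbb G)$ is as in Proposition~\ref{prop:poisson} and $H$ minimizes $\F$ almost surely. If the minimizer of $\F$ is almost surely unique, the whole sequence converges and the two components of the limit are independent.
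\item[(iii)] In the setting of (ii), the minimizer of $\F$ is almost surely unique for Lebesgue almost every $\iota$ with $|\iota|\le\eps_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:rates}, Proposition~\ref{prop:gauss} and the central limit theorem.

For (ii) we use the usual argument for non-unique minimizers \citep{Ferger2004}. Put $h_n=n(\xi_n-\xi_\ast)$, which is tight by Theorem~\ref{th:rates}. By the localization step of Proposition~\ref{prop:det}, for each fixed $h$ we have $\F_n(h_n)\le\F_n(h)+1/n$ with probability tending to one. By Proposition~\ref{prop:poisson}, every subsequence of $(h_n,\F_n,\sqrt nP_n\zeta)$ has a further subsequence that converges in law to some $(H,\F,\mathbb G)$. Evaluation is continuous, so almost surely $\F(H)\le\F(h)$ for all rational $h$, and hence for all $h$. Proposition~\ref{prop:gauss} identifies the second component. If the minimizer is unique, then $H$ is a function of $\F$. The limit is then the same along all subsequences, and $H$ is independent of $\mathbb G$.

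For (iii), write $\F(h)=\F^0(h)+\iota^\top h$, where $\F^0$ does not depend on $\iota$. Almost surely this function tends to infinity for all $\iota$ in a countable dense subset of the ball. By taking convex combinations, it does so for all $\iota$ in the open ball. There, $\iota\mapsto\min_h\{\F^0(h)+\iota^\top h\}$ is finite and concave, and every minimizer $h$ is a supergradient. A concave function is differentiable almost everywhere, so the minimizer is unique for almost every $\iota$. Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
\label{rem:source}
For $r=0$ and $k=0$, part (i) is the joint central limit theorem of \citet{SVA2025} for the approximated loss, under $(H_J)$. For $r=0$ our proofs use only that the loss is the $\nu$-integral of a function that is $\mathcal C^2$ in $(\theta,\alpha)$ and bounded together with its derivatives. This is also true of $\HD^2_\nu$. Theorems~\ref{th:unique}, \ref{th:rates} and \ref{th:main}(i) therefore hold for the complete loss whenever that loss satisfies $(H_J)$. One adds $D_\alpha$ and its derivatives to $\mathcal F$, and takes for $\zeta$ the gradient of the integrand.
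\end{remark}

\section{Robustness}
\label{sec:robust}

Proposition~\ref{prop:det} controls the effect of a positive amount of contamination, uniformly in its nature. Take $\nu=P_\ast$ and $\tilde\nu=(1-e)P_\ast+eP'$ with $e\le\eps$. Then $(\xi,\beta)$ moves by at most $Ce$, for every law $P'$. We now show that the dependence on $n$, $k$ and $t$ in Theorem~\ref{th:rates} cannot be improved when $\ell_n=1$. The argument is Le Cam's two-point method.

\begin{theorem}
\label{th:lower}
Assume $(H_G)$ and $(H_K)$ with $r\ge1$, and let $\Theta_0\subset\Theta$ be a ball centred at $\theta_0$. There is $c>0$ such that, for $t\ge1$, $k+t\le n$ and any estimator $(\hat\xi,\hat\lambda)$,
\begin{align*}
\sup\ \Pr\Big\{|\hat\xi-\xi|\ge c\,\frac{k+t}{n}\Big\}&\ge\frac{\exp(-t)}4,\\
\sup\ \Pr\Big\{|\hat\lambda-\lambda|\ge c\Big(\sqrt{\frac tn}+\frac kn\Big)\Big\}&\ge\frac{\exp(-t)}4 .
\end{align*}
The suprema are over $P_\ast=Q_{(\xi,\lambda)}$ with $(\xi,\lambda)\in\Theta_0$, and over rules that replace at most $k$ points. The second bound applies when $\lambda$ is present.
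\end{theorem}

\begin{proof}
Suppose that the observed samples under $\theta_0$ and $\theta'$ can be coupled so that they coincide with probability $\pi$. Then under one of the two parameters, any estimator errs by at least half their distance with probability at least $\pi/2$.

Let $\theta'$ differ from $\theta_0$ by $c'\max(k,t)/n$ in one coordinate, of $\xi$ or of $\lambda$. For small $c'$, Lemma~\ref{lem:geometry} gives $\delta=\TV(Q_{\theta_0},Q_{\theta'})\le\max(k,t)/(2n)\le1/2$. Couple the observations in independent pairs, each of which differs with probability $\delta$. If $t\ge k$, the samples coincide with probability $(1-\delta)^n\ge\exp(-2n\delta)\ge\exp(-t)$. If $k>t$, Markov's inequality shows that they differ in at most $k$ places with probability at least $1/2\ge\exp(-t)$. A replacement rule then makes them coincide. This gives the lower bound $c(k+t)/n$ for both parameters.

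Now let $\theta'$ differ from $\theta_0$ by $c'\sqrt{t/n}$ in one coordinate of $\lambda$. The supports agree, so for small $c'$ we have $\mathrm{KL}(Q_{\theta'},Q_{\theta_0})\le\chi^2(Q_{\theta'},Q_{\theta_0})\le t/n$. Apply the inequality $1-\TV\ge\frac12\exp(-\mathrm{KL})$ \citep[Lemma~2.6]{Tsybakov2009} to the product measures. It gives a coupling with $\pi\ge\exp(-t)/2$. The larger of the two bounds for $\lambda$ proves the claim.
\end{proof}

In the setting of Proposition~\ref{prop:model}, the class $\cP(\eps_0)$ contains $Q_\theta$ for all $\theta=(\xi,\lambda)$ near $\theta_0$. For these laws $(\lambda,\alpha_0)$ is a critical point of $\gamma_{Q_\theta}(\xi,\cdot)$, so $\theta_\ast=\theta$ by Lemma~\ref{lem:stability}(i). Under $(H_V)$, Theorems~\ref{th:rates} and \ref{th:lower} therefore match up to constants, and the estimator attains these bounds without knowing $k$ or $t$.

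\section{Examples}
\label{sec:examples}

\subsection{Correctly specified models}

Let $P_\ast=P_0=Q_{\theta_0}$ and $r\ge1$. Suppose that $f_\theta$ is $\mathcal C^1$ in $\lambda$, that $\lambda\mapsto Q_{(\xi_0,\lambda)}$ is injective, and that the score $\dot\ell=\nabla_\lambda\log f_{\theta_0}$ has a nonsingular covariance matrix $\mathcal I$.

The hypotheses of Proposition~\ref{prop:model} can then always be met. Take a logistic discriminator whose features are the monomials of degree at most $j$, smoothly cut off outside $\bar K$, with weights in a ball centred at $\alpha_0=0$. Conditions (a) and (b) are immediate. The kernels of the matrices $M=P_0(T\dot\ell^\top)$ decrease with $j$, and have trivial intersection because polynomials are dense in $L^2(P_0)$. So $M$ has full rank for some $j$, and the moments up to that degree separate $\lambda_0$ from all nearby points. The remaining values of $\lambda$ form a compact set, covered by the increasing open sets on which some moment of degree at most $j$ differs from its value at $\lambda_0$. Thus (c) holds for large $j$.

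For any discriminator as in Proposition~\ref{prop:model}, Appendix~\ref{app:derivatives} gives $\zeta=(0,(T-P_0T)/2)$. By Proposition~\ref{prop:gauss} and \eqref{eq:hessian},
\begin{equation}
\label{eq:gmm}
\sqrt n(\lambda_n-\lambda_0)=(M^\top W^{-1}M)^{-1}M^\top W^{-1}\sqrt n(P_n-P_0)T+o_P(1).
\end{equation}
Suppose that $\dot\ell=E^\top T$ on $K_{\xi_0}$ for some matrix $E$. Since $P_0\dot\ell=0$, we have $M=WE$, and the right side of \eqref{eq:gmm} is $\mathcal I^{-1}\sqrt nP_n\dot\ell+o_P(1)$. The estimator then attains the Cram\'er--Rao bound of the model with known support, even with $o(\sqrt n)$ outliers.

The ungated estimator is strictly slower for $\xi$. Suppose that Proposition~\ref{prop:model} applies without gates, with $\theta$ in the role of $\lambda$. Then \eqref{eq:gmm} holds for $\theta$, with $M=\mathbb E[\partial_xT(G_{\theta_0}(Z))\,\partial_\theta G_{\theta_0}(Z)]$. Its limiting covariance is nonsingular. Indeed, if $h^\top M^\top W^{-1}T$ has variance zero, it is constant on $K_{\xi_0}$, so its $x$-gradient vanishes there. This gives $h^\top M^\top W^{-1}M=0$, and hence $h=0$. Without the gate, every coordinate of $\xi$ is therefore estimated at the exact rate $\sqrt n$.

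\subsection{Uniform location}

When $\mu(K_\xi)$ is constant and $\kappa=0$, all our results remain valid with the smaller set of gates $\Omega=\Xi\times\{0\}$. The label $s=1$ was needed in two places only. In Proposition~\ref{prop:model}, the gate $(\xi_0,0)$ now works for every $\xi\ne\xi_0$. In \eqref{eq:two-gates} we now have $m_1=m_2$, so the second inequality alone gives the bound that follows it.

Take this $\Omega$, and let $G_\xi(Z)=\xi+Z$ with $Z$ uniform on a Euclidean ball. Let $D_\alpha\equiv1/2$, $\kappa=0$, $\iota=0$, and $P_\ast=Q_{\xi_\ast}$ with $\xi_\ast$ interior. By rotational symmetry,
\[
2\F(h)=\sup_a\{c_d|h-a|-\mathcal N(a)\},\qquad \mathcal N(a)=\#\{i:\tau_i>v(y_i)^\top a\},
\]
for a constant $c_d>0$. The supremum is attained, since it can be restricted to a compact set and $-\mathcal N$ is upper semicontinuous. The midpoint of two distinct points is strictly closer to any given $a$ than one of them is. So $\F$ cannot have two minimizers, and $n(\xi_n-\xi_\ast)$ converges in law with no penalty and no tilt.

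For $d=1$ and $Z$ uniform on $[-1/2,1/2]$, we have $c_d=\sqrt2-1$. The processes $\mathcal N(a)$ and $\mathcal N(-a)$, $a\ge0$, are independent Poisson processes of unit rate. With $V_\pm=\sup_{a\ge0}\{c_da-\mathcal N(\pm a)\}$,
\[
2\F(h)=\max(V_+-c_dh,\ V_-+c_dh),\qquad H=\frac{V_+-V_-}{2c_d}.
\]
The supremum of a spectrally negative L\'evy process that drifts to $-\infty$ is exponential, with rate equal to the positive root of its Laplace exponent \citep[Chapter~VII]{Bertoin1996}. Here the root solves $c_dz=1-\exp(-z)$, so $z\approx2.126$. Hence $n(\xi_n-\xi_\ast)$ has a centred Laplace limit with scale $1/(2c_dz)\approx0.568$. The midrange, which is the Pitman estimator in this model, has a Laplace limit with scale $1/2$, and one outlier makes it inconsistent. The robustness of the gated Hellinger GAN costs less than $14\%$ in scale.

\section{Conclusion}
\label{sec:conclusion}

Because the Hellinger-type loss is bounded, a discriminator can answer with certainty and be wrong on a few observations at little cost. We used this to extend the joint central limit theorem of \citet{SVA2025} to a limit theorem with two rates. The boundary of the generated law is estimated at rate $n$, the other parameters behave as if that boundary were known, and the effect of outliers on the generator has the smallest possible order.

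Several cases are not covered. The fast rate is proved for full-dimensional supports and for densities that are positive up to the boundary and have no interior jumps. The dimensions are fixed, and the latent expectation is computed exactly. We study the solutions of the game, not an algorithm that finds them. Finally, we have not determined whether the logarithm is necessary when $(H_V)$ fails, or which minimizer is selected when the limiting game has ties.

\appendix
\section{Derivatives at a constant discriminator}
\label{app:derivatives}

Let $D_{\alpha_0}\equiv1/2$, $T=\nabla_\alpha D_{\alpha_0}$ and $T_2=\nabla_\alpha^2D_{\alpha_0}$. At $\alpha_0$ we have $A_\nu=B=2^{-1/2}$ and
\begin{align*}
\nabla_\alpha A_\nu&=2^{-1/2}\,\nu T,&\nabla^2_\alpha A_\nu&=2^{-1/2}\,\nu(T_2-TT^\top),\\
\nabla_\alpha B&=-2^{-1/2}\,Q_\theta T,&\nabla^2_\alpha B&=-2^{-1/2}\,Q_\theta(T_2+TT^\top).
\end{align*}
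Since $\gamma_\nu(\theta,\alpha_0)=1/2$ for every $\theta$, all derivatives in $\theta$ alone vanish. The product rule gives
\[
\nabla_\alpha\gamma_\nu(\theta,\alpha_0)=\tfrac12(\nu T-Q_\theta T).
\]
Differentiating in $\lambda$ gives $J^0_{\alpha\lambda}=-M/2$, and taking for $\nu$ a point mass gives the function $\zeta$ of \eqref{eq:zeta}. When $\nu=Q_\theta=P_0$, the terms in $T_2$ cancel, and
\[
\nabla^2_\alpha\gamma_{P_0}(\theta_0,\alpha_0)=-P_0(TT^\top)-(P_0T)(P_0T)^\top=-W .
\]

\end{document}
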